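# QUADRATIC VECTOR PROBLEMS WITH A PRESCRIBED IMAGE

Claude

*Autonomous unpublished manuscript*

This paper determines how many quadratic constraints are needed to give a vector problem a prescribed image. Every semialgebraic set of dimension $d$ will be shown to be an affine image of a set defined by $\max\{3,d+2\}$ quadratic inequalities, not necessarily convex, in sufficiently many variables. For every $d$ some sets need this many, even when arbitrary polynomial objectives are allowed. A corresponding sharp result will be obtained for the sections of the cone that carries the second order optimality conditions in the image space.

## 1. Introduction

The second order analysis of A. Cambini and Martein [6] and of R. Cambini [7] attaches to a feasible point a cone $K_L+\bar K_Q$ in the image space. Optimality is tested by intersecting this cone with the ordering cone, and its convexity is a regularity condition that yields a single multiplier [7, Theorem 3.5]. The cone is the range of a quadratic map. One would therefore like to know which shapes quadratic data can produce when the constraints are few.

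Several results suggest that the shapes are limited. The range of two quadratic forms is convex [9], and so is the image under them of a sphere of dimension at least two [4]. A fixed number of quadratic inequalities defines a set whose Betti numbers grow only polynomially with the number of variables [1], and projections of such sets are studied in [2].

On the other hand, every semialgebraic set is a projection of an algebraic set [13], whose equations become quadratic when each intermediate product is given a variable. The number of equations obtained in this way grows with the degree. The earlier work closest to ours is that of Degtyarev, Itenberg and Kharlamov [8], who showed that an intersection of three real quadrics can have arbitrarily many components. We know of no earlier result that realizes a prescribed set with a number of quadratic constraints depending only on its dimension.

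We prove that such a bound exists, and we find its exact value (Theorem 5.2):

> *The least $m$ such that every semialgebraic set of dimension $d$ is an affine image of a set defined by $m$ quadratic inequalities is $\max\{3,d+2\}$.*

The degree, the topology and the singularities of the set are paid for only in decision variables, whose number we do not restrict. The phenomenon is a real one. Over the complex numbers, Bézout's theorem bounds the genus of every curve that is a polynomial image of an intersection of $m$ quadrics.

Section 3 proves the lower bound by differentiating the multipliers. Section 4 shows that $d+2$ quadratic constraints can enforce a symmetric eigenvalue problem with $d$ parameters. Section 5 covers any $d$-dimensional semialgebraic set by finitely many such problems. Section 6 returns to the cone $K_L+\bar K_Q$ and to efficient frontiers.

## 2. Preliminary results

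We study the vector problem

$$P:\ \begin{cases}\max f(x)\\ x\in S=\{x\in\mathbb R^n: g(x)\ge 0\},\end{cases}$$

with $f:\mathbb R^n\to\mathbb R^s$ and $g:\mathbb R^n\to\mathbb R^m$. Inequalities between vectors are componentwise. A *quadratic* function is any real polynomial of degree at most two. The *image* of $P$ is $f(S)$, and its maximal elements form the *efficient frontier*.

**Definition 2.1** ([6, 7]) Let $F=(f,g)$ be twice differentiable and let $g(x_0)=0$. With $J_F$ the Jacobian matrix and $H_F$ the vector of Hessian matrices at $x_0$, put

$$K_L=\{J_Fw: w\in\mathbb R^n\},\qquad \bar K_Q=\{v^TH_Fv: J_Fv=0\}.$$

We refer to [3] for semialgebraic sets and to [10] for standard algebraic geometry. We identify $\mathbb R^r$ with the part of $\mathbb P^r(\mathbb R)$ where the first homogeneous coordinate is nonzero.

**Lemma 2.1** Let $d\ge1$ and let $Y\subseteq\mathbb R^s$ be a nonempty semialgebraic set of dimension at most $d$. There are an integer $r\ge s$, finitely many smooth, geometrically irreducible, projective real varieties $X_i$ of dimension $d$, and real morphisms $\varphi_i:X_i\to\mathbb P^r$, such that $Y$ is the projection onto the first $s$ coordinates of

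$$\mathbb R^r\cap\bigcup_i\varphi_i(X_i(\mathbb R)).$$

*Proof* The set $Y$ is a finite union of sets $\{p=0,\ q_1>0,\dots,q_k>0\}$, and we may use the same $k$ for all of them. Each is the finite-to-one projection of $\{p=0,\ t_1^2q_1=\dots=t_k^2q_k=1\}$. Thus $Y$ is the projection of a real algebraic set $W\subseteq\mathbb R^{s+k}$ of dimension at most $d$.

The components of the projective Zariski closure of $W$ have dense real points, so they are geometrically irreducible. By Hironaka's theorem [11], each is the image of a smooth projective real variety under a real birational morphism. Real points of these varieties go into $W$ or to infinity. They cover $W$ outside an algebraic subset of smaller dimension, to which we apply the same procedure. Finally, a variety of dimension less than $d$ is replaced by its product with a projective space. ♦

The following is the theorem of Calderón on biquadratic forms [5].

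**Lemma 2.2** Let $\beta(t,\alpha)\ge0$ be a quadratic form in $\alpha\in\mathbb R^J$ whose coefficients are polynomials of degree at most two in $t\in\mathbb R$. Then $\beta=\sum_i(w_i(\alpha)-t\,\ell_i(\alpha))^2$ for suitable linear forms $w_i,\ell_i$.

For a symmetric matrix $M$ we write $M[v]=v^TMv$. A *Clifford system* is a linear family $\gamma(\xi)=\sum\xi_i\gamma_i$ of real symmetric matrices with $\gamma(\xi)^2=\|\xi\|^2I$. One exists for any number of parameters: on the exterior algebra, take exterior multiplication by $\xi$ plus its transpose. For every unit vector $o$,

$$\langle\gamma(\xi)o,\gamma(\zeta)o\rangle=\langle\xi,\zeta\rangle. \tag{2.1}$$

## 3. A necessary number of constraints

Let $\Gamma_e=\{y\in\mathbb R^2:y_1^e+y_2^e=1\}$. The corresponding complex projective curve is smooth of genus $(e-1)(e-2)/2$. By the Riemann–Hurwitz formula, every rational map to it from a curve of smaller geometric genus is constant. We call a map *regular* on a set if its components are quotients of polynomials whose denominators do not vanish there.

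**Theorem 3.1** Let $Z\subseteq\mathbb R^n$ be the common zero set of $m\ge0$ quadratic functions $g_i$, and let $U$ be a nonempty, relatively open, semialgebraic subset of $Z$. If $e\ge2^m+2$ and $f:U\to\Gamma_e^{\,d}$ is regular, then

$$\dim f(U)\le\max\{m-2,0\}.$$

*Proof* We argue by induction on $m$. Stratify $U$ into finitely many smooth semialgebraic manifolds, on each of which the restriction of $f$ and the matrix $J_g$ have constant rank. The strata that are open in $U$ have dense union, and $f$ is continuous. Hence on one of them, say $T$, the rank of $f|_T$ equals $\dim f(U)$. We may shrink $T$ freely.

*Suppose that $J_g$ has rank $m$ on $T$.* This includes the case $m=0$. Take $x\in T$ and a nonzero $w\in\ker J_g(x)$. Intersect $Z$ with the affine space through $x$ spanned by $w$ and by a complement of $\ker J_g(x)$. Near $x$ we obtain a smooth arc tangent to $w$. By Bézout's theorem it lies on an irreducible curve of degree at most $2^m$, whose genus is less than that of $\Gamma_e$. So $f$ is constant on the arc, and $f|_T$ has rank zero.

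*Suppose that $J_g$ has rank less than $m$ on $T$.* After shrinking $T$, choose a smooth unit vector $\lambda(x)$ with $\lambda(x)^TJ_g(x)=0$, such that $\lambda$ is a submersion onto a submanifold $\Sigma$ of the unit sphere. Put $k=\dim\Sigma$.

Write $\hat x=(1,x)$, $g_i(x)=A_i[\hat x]$ and $A(\lambda)=\sum\lambda_iA_i$. The function $\sum\lambda_i(x)g_i$, with coefficients frozen, vanishes at $x$ together with its gradient. Therefore

$$A(\lambda(x))\hat x=0\qquad(x\in T).$$

Let $x,x'$ lie in the same fibre $T_\lambda$ of the submersion. Differentiating the last identity at $x$ and multiplying by $\hat x'$ gives

$$\hat x'^{\,T}A(\zeta)\hat x=0 \tag{3.1}$$

for every $\zeta$ tangent to $\Sigma$ at $\lambda$. The same holds for $\zeta=\lambda$. Thus the combinations $\sum\zeta_ig_i$, with $\zeta$ in a space of dimension $k+1$, vanish on the affine hull $L$ of $T_\lambda$. Within $L$, the set $Z\cap L$ is defined by $m-k-1$ quadratic equations. The induction hypothesis, applied to $U\cap L$, yields

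$$\operatorname{rank}f|_T\le k+\max\{m-k-3,0\}.$$

This is at most $m-2$ when $k\le m-2$.

There remains the case $k=m-1$, where $\Sigma$ is open in the sphere. Choose $x^0\in T$ such that $A(\lambda(x^0))$ has the largest rank attained by $A$ on $\mathbb R^m$. For $\lambda\in\mathbb R^m$ near $\lambda(x^0)$, the kernel of $A(\lambda)$ has a basis $w_j(\lambda)$ that is regular in $\lambda$. The differentiation that gave (3.1) now gives $w_i^TA(\zeta)w_j=0$ for all $\zeta\in\mathbb R^m$.

Dividing $\sum c_jw_j(\lambda)$ by its first coordinate, we obtain a regular map $\Psi(\lambda,c)$ from a small ball into $U$. Its range contains a neighbourhood of $x^0$ in $T$. Since $\Gamma_e$ has positive genus, $f\circ\Psi$ is constant on every segment in the ball. Again $f|_T$ has rank zero. ♦

**Corollary 3.1** Let $d\ge1$ and $e=2^{d+1}+2$. Let $S$ be defined by $m$ quadratic inequalities and by any finite number of linear ones. If a regular map sends a relatively open semialgebraic subset of $S$ onto a $d$-dimensional subset of $\Gamma_e^{\,d}$, then $m\ge d+2$.

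*Proof* Partition the domain according to which constraints are binding. Each part is relatively open in the zero set of at most $m$ quadratic functions on an affine space. If $m\le d+1$, its image has dimension less than $d$ by Theorem 3.1. ♦

Finite sets call for a separate argument.

**Theorem 3.2** If $P$ has a polynomial objective map, at most two quadratic constraints and a finite image, then the image has at most six points.

*Proof* Using squared slack variables, we replace $S$ by the zero set $Z$ of two quadratic functions. The map $f$ is constant on each connected subset of $Z$.

A point where $J_g$ has rank two lies on an irreducible component of codimension two of the complex zero set. The nearby real points are Zariski dense in that component, so $f$ is constant on it. By Bézout's theorem these points contribute at most four values.

At any other point, $A(\lambda)\hat x=0$ for some $\lambda\ne0$, in the notation of Theorem 3.1. If $x$ and $x'$ admit independent multipliers, then $\hat x^TA_i\hat x'=0$ for $i=1,2$, and the segment joining them lies in $Z$. Hence, if two independent multipliers occur, all these points contribute a single value. Otherwise they all lie in one affine space $\{A(\lambda)\hat x=0\}$. There $Z$ is defined by one quadratic equation and has at most two components. ♦

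## 4. Kernels of pencils as images

Fix $d\ge1$. A *pencil* on a Euclidean space $V$ is a symmetric matrix $M(\tau,\mu)$ depending affinely on $(\tau,\mu)\in\mathbb R^d\times\mathbb R$. Put

$$h=\mu-\|\tau\|^2,\qquad\Omega=\{h>0\},\qquad \operatorname{Ker}_\Omega M=\bigcup_{(\tau,\mu)\in\Omega}\ker M(\tau,\mu).$$

**Definition 4.1** We denote by $\mathcal K$ the convex cone generated by the pencils whose quadratic forms are

$$\|w(v)\|^2-2\ell(v)\langle\tau,w(v)\rangle+\mu\,\ell(v)^2=\|w(v)-\ell(v)\tau\|^2+h\,\ell(v)^2, \tag{4.1}$$

where $w:V\to\mathbb R^d$ and $\ell:V\to\mathbb R$ are linear.

**Property 4.1**

- i) A pencil $N$ belongs to $\operatorname{Int}\mathcal K$ if and only if $N-\eta(1+\mu)I\in\mathcal K$ for some $\eta>0$. In that case $N$ is positive definite wherever $h\ge0$, and so is its coefficient of $\mu$. A direct sum of interior pencils is interior.
- ii) The cone $\mathcal K$ and its interior are preserved by linear changes of the variable $v$, and by translations of $\tau$ with $h$ held fixed.
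- iii) For $N\in\mathcal K$ there are a Clifford system $\gamma$ on a space $E$ and linear maps $p,q:V\to E$ such that
$$N=(q-\gamma(\tau)p)^T(q-\gamma(\tau)p)+h\,p^Tp. \tag{4.2}$$

*Proof* i) The forms (4.1) include $\ell(v)^2$, $\mu\ell(v)^2$ and $v_a^2\pm2\tau_iv_av_b+\mu v_b^2$. Given a pencil near $(1+\mu)I$, remove its terms in $\tau$ by subtracting small multiples of forms of the last kind. What remains is $B_0+\mu B_1$ with $B_0,B_1$ positive definite, and this lies in $\mathcal K$. Thus $(1+\mu)I$ is an interior point, and the assertions follow.

ii) These operations are invertible linear transformations of the space of pencils, and they preserve the family (4.1).

iii) By (2.1), a single form (4.1) is obtained from $pv=\ell(v)o$ and $qv=\gamma(w(v))o$. For a sum of such forms take direct sums. ♦

A pencil in $\operatorname{Int}\mathcal K$ has no kernel over $\Omega$. We now subtract one square and describe the kernels that appear. The identity (4.4) below resembles the complementary energy identity of Prager and Synge [15]. It enforces multiplication by one scalar $\theta$, in addition to the $d$ parameters $\tau$, without a further constraint.

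**Theorem 4.1** Let $M=N-\phi\phi^T$, where $N\in\operatorname{Int}\mathcal K$ and $\phi\in V$. There are a real vector space $\mathcal X$, quadratic forms $g_1,\dots,g_{d+2}$ on it and a linear map $\pi:\mathcal X\to V$ such that

$$\{g\ge0\}=\{g=0\},\qquad \pi(\{g=0\})=\operatorname{Ker}_\Omega M.$$

*Proof* Write $N$ as in (4.2). The map $p$ is injective by Property 4.1 i). Let $\mathcal X$ consist of the vectors

$$x=(v,y,z,r,\tau,u)\in V\times E\times E\times\mathbb R\times\mathbb R^d\times\mathbb R^d$$

that satisfy the linear equation

$$p^Ty+q^Tz=r\phi. \tag{4.3}$$

Put $\pi(x)=v$ and $\theta=\phi^Tv$, and define

$$\begin{aligned}
G_0&=\|qv\|^2+\|y\|^2+\langle\tau,u\rangle+\|\tau\|^2-\theta^2,\\
G_i&=2\langle y,\gamma_iz\rangle-2\langle qv,\gamma_ipv\rangle-ru_i\qquad(1\le i\le d),\\
G_{d+1}&=\|pv\|^2+\|z\|^2-r^2.
\end{aligned}$$

Suppose that $r=1$, and abbreviate $\gamma=\gamma(\tau)$. By (4.3) and the symmetry of $\gamma$,

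$$\langle qv-\gamma pv,z\rangle+\langle y+\gamma z,pv\rangle=\theta.$$

Consequently

$$G_0+\sum_{i=1}^d\tau_iG_i+(\|\tau\|^2+\theta^2)G_{d+1}=\|qv-\gamma pv-\theta z\|^2+\|y+\gamma z-\theta pv\|^2, \tag{4.4}$$

because both sides equal

$$\|qv-\gamma pv\|^2+\|y+\gamma z\|^2+\theta^2(\|pv\|^2+\|z\|^2)-2\theta^2.$$

We first show that $\pi(\{G=0\})\subseteq\operatorname{Ker}_\Omega M$. Let $G(x)=0$. If $r=0$, then $pv=0$ and so $v=0$. Otherwise scale $x$ so that $r=1$. From (4.4),

$$\theta z=(q-\gamma p)v,\qquad y=\theta pv-\gamma z, \tag{4.5}$$

and (4.3) becomes

$$(q-\gamma p)^Tz+\theta p^Tpv=\phi. \tag{4.6}$$

Multiplying by $\theta$ gives $N(\tau,\mu)v=\theta\phi$ for $\mu=\|\tau\|^2+\theta^2$. If $\theta=0$, then $v=0$, since $N$ is positive definite at $h=0$. If $\theta\ne0$, then $(\tau,\mu)\in\Omega$ and $M(\tau,\mu)v=0$.

Conversely, let $(\tau,\mu)\in\Omega$ and $M(\tau,\mu)v=0$ with $v\ne0$. Then $\phi^Tv\ne0$, and we scale $v$ so that $\theta=\sqrt h$. Set $r=1$ and define $z,y$ by (4.5). The equation $Nv=\theta\phi$ gives (4.6), hence (4.3). The scalar product of (4.6) with $v$ gives $\theta\|z\|^2+\theta\|pv\|^2=\theta$, that is, $G_{d+1}=0$. Choose $u$ so that $G_1=\dots=G_d=0$. Then $G_0=0$ by (4.4). By homogeneity, every real multiple of $v$ lies in $\pi(\{G=0\})$.

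It remains to replace the equations by inequalities. Consider the closed pointed convex cone

$$\mathcal L=\{\lambda\in\mathbb R^{d+2}:\lambda_0,\lambda_{d+1}\ge0,\ \lambda_0\lambda_{d+1}\ge\lambda_1^2+\dots+\lambda_d^2\}.$$

For each $x$ there is a nonzero $\lambda\in\mathcal L$ with $\lambda^TG(x)\ge0$. For $r\ne0$ this follows from (4.4) after scaling, and for $r=0$ we take $\lambda=(0,\dots,0,1)$.

Enclose a compact base of $\mathcal L$ in the relative interior of a simplex, with vertices $\lambda^1,\dots,\lambda^{d+2}$. They form a basis in which all coordinates of every nonzero element of $\mathcal L$ are positive. Put $g_j=-(\lambda^j)^TG$. At each point, some combination of the $g_j$ with positive coefficients is nonpositive. Hence $g\ge0$ implies $g=0$, which is equivalent to $G=0$. ♦

Next we form finite unions without increasing the number of constraints.

**Definition 4.2** A pencil $M$ is *localized* if $M[v]=(\mu-3)\alpha(v)^2+N[v]$ for a linear form $\alpha$ and some $N\in\operatorname{Int}\mathcal K$.

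**Theorem 4.2** Let $M_1,\dots,M_J$ be localized pencils on $V_1,\dots,V_J$. On $V_1\oplus\dots\oplus V_J$ there is a pencil $M$ of the form required in Theorem 4.1 such that

$$\operatorname{Ker}_\Omega M=\bigcup_j\operatorname{Ker}_\Omega M_j.$$

*Proof* Let $e_1$ be the first coordinate vector of $\mathbb R^d$ and put $a_j=2j\sqrt{3+6J}$. In $M_j$ replace $\tau$ by $\tau-a_je_1$, keeping $h$ fixed. This does not change $\operatorname{Ker}_\Omega M_j$. The direct sum of the new pencils is

$$M[v]=\sum_j\big(\|\tau-a_je_1\|^2+h-3\big)\alpha_j^2+N'[v],$$

where $\alpha_j=\alpha_j(v_j)$ and $N'\in\operatorname{Int}\mathcal K$. At a point of $\Omega$ at most one of the coefficients of the $\alpha_j^2$ is negative. So at most one summand is singular, which proves the formula for the kernels.

Now put

$$\beta(t,\alpha)=\sum_j\big((t-a_j)^2-3\big)\alpha_j^2+6\Big(\sum_j\alpha_j\Big)^2.$$

If $a_i$ is nearest to $t$, then $(t-a_j)^2-3\ge6J$ for $j\ne i$, while

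$$3\alpha_i^2\le6\Big(\sum_j\alpha_j\Big)^2+6J\sum_{j\ne i}\alpha_j^2.$$

Thus $\beta\ge0$. Lemma 2.2 gives $\beta=\sum(w_i-t\ell_i)^2$, and the coefficient of $t^2$ shows that $\sum\ell_i^2=\sum\alpha_j^2$. Therefore

$$M[v]+6\Big(\sum_j\alpha_j\Big)^2=N'[v]+\sum_i\big(\|w_ie_1-\ell_i\tau\|^2+h\,\ell_i^2\big),$$

and the right side belongs to $\operatorname{Int}\mathcal K$. ♦

## 5. A sufficient number of constraints

We must show that a small piece of any real variety can be read from the kernels of a localized pencil. Since a symmetric matrix has only real eigenvalues, we first seek an equation for the variety all of whose roots are locally real. The argument with the real Jacobian in the next proof is of the kind used by Scheiderer to construct totally real divisors [16].

**Lemma 5.1** Let $X$ be a smooth, geometrically irreducible, projective real variety of dimension $d\ge1$. Let $\varphi:X\to\mathbb P^r$ be a real morphism and let $a\in X(\mathbb R)$. There are a real polynomial $\Pi(t,y)$ on $\mathbb R^d\times\mathbb R$, monic of some degree $\nu$ in $y$, and a polynomial map $\Phi(t,y)\in\mathbb R^{r+1}$ of degree less than $\nu$ in $y$, such that:

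- i) $\Pi(0,y)$ has $\nu$ distinct roots in $(-1,1)$, the largest of which we call $y^*$;
- ii) there is a homeomorphism $\chi$ from a neighbourhood of $(0,y^*)$ in $\{\Pi=0\}$ onto a neighbourhood of $a$ in $X(\mathbb R)$, with $\chi(0,y^*)=a$, on whose domain $\Phi\ne0$ and $[\Phi]=\varphi\circ\chi$.

*Proof* Embed $X$ in a projective space. Take $d-1$ general real linear forms $\omega_1,\dots,\omega_{d-1}$ vanishing at $a$. By Bertini's theorem and the connectedness of hyperplane sections, they cut out transversally a smooth, geometrically connected curve $C\ni a$.

We claim that, for arbitrarily large $k$, the bundle $\mathcal O_C(k)$ has a real section whose divisor $D$ consists of distinct real points and contains $a$. In genus zero this is clear.

Let the genus be $\mathfrak g\ge1$. The real points of the Jacobian form a compact Lie group, whose identity component $J^0$ is a torus of dimension $\mathfrak g$. Let $C_0$ be the component of $C(\mathbb R)$ through $a$. Choose $\mathfrak g$ distinct points of $C_0\setminus\{a\}$ at which no nonzero holomorphic differential vanishes simultaneously. The map

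$$(c_1,\dots,c_{\mathfrak g})\longmapsto\sum_i[c_i-a]$$

sends a small neighbourhood $I$ of this tuple diffeomorphically onto an open set $O\subseteq J^0$. We may assume that the entries of every tuple in $I$ are distinct and different from $a$. For some $j\ge3$, the sum of $j$ copies of $O$ is all of $J^0$.

If $k$ is a large multiple of the number of components of the real Jacobian, the class of $\mathcal O_C(k)-(k\deg C)a$ lies in $J^0$. Fix $k\deg C-1-j\mathfrak g$ distinct points of $C_0\setminus\{a\}$. Then complete them by $j$ tuples from $I$, so that the classes $[c-a]$ of all these points add up to the class just mentioned.

The possible completions form a nonempty manifold. Its projection to any two of the factors $I$ is open, because a third factor can compensate. Each coincidence between two of the points therefore defines a closed nowhere dense subset, and some completion avoids them all. Adding $a$ gives the divisor $D$, and the claim is proved.

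For large $k$ the section lifts to a real homogeneous polynomial $\omega_d$. Choose a real linear form $\omega_0$ that does not vanish on $D$. Let $\mathcal A$ be the coordinate ring of $X\setminus\{\omega_0=0\}$, and put $t_i=\omega_i/\omega_0^{\deg\omega_i}$. Since $\omega_0,\dots,\omega_d$ have no common zero on $X$, the domain $\mathcal A$ is a finite module over the polynomial ring $\mathbb R[t]$. Since $D$ is reduced and real, $\mathcal A/(t)$ is the algebra of all real functions on $D$.

Let $\nu=|D|$. Choose $y\in\mathcal A$ with distinct values on $D$, all in $(-1,1)$, the largest being taken at $a$. By Nakayama's lemma, $1,y,\dots,y^{\nu-1}$ generate $\mathcal A$ after localization at $t=0$. The minimal polynomial $\Pi$ of $y$ over $\mathbb R(t)$ thus has degree at most $\nu$. Its coefficients lie in $\mathbb R[t]$, because $y$ is integral. At $t=0$ it has the $\nu$ chosen values as roots. This proves i).

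The functions $t_i$ are local coordinates on $X(\mathbb R)$ at $a$, and also on $\{\Pi=0\}$ at $(0,y^*)$. This defines $\chi$. Near $a$, the morphism $\varphi$ has homogeneous coordinates in $\mathcal A$, not all zero at $a$. After multiplication by a polynomial in $t$ that is nonzero at the origin, they become polynomials in $(t,y)$ of degree less than $\nu$ in $y$. These form $\Phi$. ♦

The next lemma turns polynomials into symmetric matrices. Clifford systems were used for determinantal representations by Netzer and Thom [14]. Kummer [12] showed that a multiple of every strictly hyperbolic polynomial has a definite representation. Here we also need the chosen sheet to bound the region of positivity, and the kernel to record all polynomials of low degree.

**Lemma 5.2** Let $0<\rho_1<\dots<\rho_l$ and $\Theta_0(\xi)=\prod_j(\rho_j-\|\xi\|^2)$, where $\xi\in\mathbb R^{d+1}$. Let $\mathcal P$ be the space of polynomials in $\xi$ of degree less than $2l$. There is $\sigma_1>\rho_1$ with the following property. Whenever $\Theta-\Theta_0$ is a sufficiently small element of $\mathcal P$, there are a symmetric matrix $A(\xi)$, affine in $\xi$, and a polynomial vector $v(\xi)$ such that:

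- i) every element of $\mathcal P$ equals $c^Tv(\xi)$ for a constant vector $c$;
- ii) for $\|\xi\|^2<\sigma_1$, the matrix $A(\xi)$ is positive definite if $\Theta(\xi)>0$, nonsingular if $\Theta(\xi)<0$, and positive semidefinite with kernel $\mathbb Rv(\xi)$ if $\Theta(\xi)=0$.

*Proof* Choose $\rho_1<\sigma_1<\rho_2<\dots<\rho_l<\sigma_l$ and put

$$R=\prod_j(\sigma_j-\|\xi\|^2),\qquad R_j=R/(\sigma_j-\|\xi\|^2).$$

The $R_j$ form a basis of the radial polynomials in $\mathcal P$. Evaluation at $\|\xi\|^2=\sigma_j$ and the interlacing show that

$$R-\Theta_0=\sum_jw_jR_j\qquad\text{with all }w_j>0. \tag{5.1}$$

Call a linear family $T(\xi)$ of symmetric matrices *admissible* if its eigenvalues are among the numbers $\pm\|\xi\|/\sqrt{\sigma_j}$. The polynomial $\Delta(t,\xi)=\prod_j(\sigma_jt^2-\|\xi\|^2)$ then annihilates $T(\xi)$. Substituting $T$ for $t$ in $(\Delta(1,\xi)-\Delta(t,\xi))/(1-t)$ shows that the entries of $R\,(I-T)^{-1}$ lie in $\mathcal P$. Define

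$$\mathcal C=\{R\,b^T(I-T)^{-1}b:\ T\text{ admissible},\ b\text{ constant}\}\subseteq\mathcal P,$$

allowing matrices of every size. Direct sums show that $\mathcal C$ is a convex cone, and it is invariant under orthogonal changes of $\xi$. The choice $T=\sigma_j^{-1/2}(\gamma(\xi)\oplus-\gamma(\xi))$, $b=(o,o)$ gives $2\sigma_jR_j$. Hence each $R_j$ belongs to $\mathcal C$.

We next construct an admissible $T_0$ and a vector $b_0$ such that

$$\{R\,c^T(I-T_0)^{-1}b_0:\ c\text{ constant}\}=\mathcal P. \tag{5.2}$$

Take the orthonormal polynomials of the uniform measure on the $2l$ points $\pm\sigma_j^{-1/2}$. In this basis, multiplication by the variable is a symmetric tridiagonal matrix $\mathsf J$ having these points as eigenvalues. Its diagonal is zero, and its off-diagonal entries $a_1,\dots,a_{2l-1}$ are positive.

Let $\gamma$ act on $E$, and let $\gamma^{(i)}$ denote its action on the $i$-th factor of $E^{\otimes(2l-1)}$. Define $T_0$ with blocks indexed by $0,\dots,2l-1$: the blocks $(i,i-1)$ and $(i-1,i)$ equal $a_i\gamma^{(i)}(\xi)$, and the others vanish. For $\|\xi\|=1$, the orthogonal block diagonal matrix with blocks $\gamma^{(i)}(\xi)\cdots\gamma^{(1)}(\xi)$ conjugates $\mathsf J\otimes I$ to $T_0$. Thus $T_0$ is admissible.

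Let $b_0$ be $o\otimes\dots\otimes o$, placed in block $0$. For $k<2l$, let $c$ be $\gamma_{i_1}o\otimes\dots\otimes\gamma_{i_k}o\otimes o\otimes\dots\otimes o$, placed in block $k$. By the Neumann series and (2.1),

$$R\,c^T(I-T_0)^{-1}b_0=R(0)\,a_1\cdots a_k\,\xi_{i_1}\cdots\xi_{i_k}+\text{terms of higher degree}.$$

Every monomial of degree less than $2l$ arises in this way, which proves (5.2).

By polarization, (5.2) shows that $\mathcal C$ spans $\mathcal P$, so $\mathcal C$ has interior points. Averaging one over the orthogonal group gives a radial interior point $Q$. By (5.1), $R-\Theta_0-\eta Q$ is a positive combination of the $R_j$ for small $\eta>0$. Hence $R-\Theta_0\in\operatorname{Int}\mathcal C$.

It follows that $R-\Theta\in\operatorname{Int}\mathcal C$ for $\Theta$ near $\Theta_0$. Subtract a small positive multiple of $R\,b_0^T(I-T_0)^{-1}b_0$, represent the remainder as an element of $\mathcal C$, and take the direct sum. We obtain

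$$1-b^T(I-T)^{-1}b=\Theta/R,$$

where $(T,b)$ has a summand $(T_0,\sqrt{\eta'}\,b_0)$ with $\eta'>0$. Put

$$A=I-T-bb^T,\qquad v=R\,(I-T)^{-1}b.$$

Assertion i) follows from (5.2). For $\|\xi\|^2<\sigma_1$ we have $R>0$, and $I-T$ is positive definite. Then $A$ is congruent to $I-ww^T$, where $w=(I-T)^{-1/2}b$ and $1-\|w\|^2=\Theta/R$. This gives ii). ♦

**Lemma 5.3** Under the assumptions of Lemma 5.1, there are a localized pencil $M$ on a space $V$, a linear map $\Lambda:V\to\mathbb R^{r+1}$ and an open neighbourhood $U$ of $a$ in $X(\mathbb R)$ such that $\Lambda(\operatorname{Ker}_\Omega M)$ is the union of the lines that represent the points of $\varphi(U)$.

*Proof* Take $\Pi$ and $\Phi$ from Lemma 5.1. Choose $k$ so that $2k$ exceeds their degrees in $t$. Let $\psi(\rho)$ be the Chebyshev polynomial of degree $k$ evaluated at $2-\rho$. It takes every value in $(-1,1)$ at exactly $k$ points of $(1,3)$, and as $\rho$ increases from $1$ it first decreases from $1$ to $-1$. Thus, with $l=\nu k$,

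$$\Pi(0,\psi(\rho))=\kappa\prod_{j=1}^l(\rho_j-\rho),\qquad \kappa>0,\quad 1<\rho_1<\dots<\rho_l,$$

where $\psi(\rho_1)=y^*$ and $\psi'(\rho_1)\ne0$.

Write $\xi=(\xi',\xi_{d+1})$ and put

$$\Xi_\varepsilon(\xi)=(\varepsilon\xi',\psi(\|\xi\|^2)),\qquad\Theta_\varepsilon=\kappa^{-1}\Pi\circ\Xi_\varepsilon.$$

By the choice of $k$, the difference $\Theta_\varepsilon-\Theta_0$ and the components of $\Phi\circ\Xi_\varepsilon$ have degree less than $2k(\nu-1)+2k=2l$. Fix $\varepsilon>0$ small enough for Lemma 5.2 to apply to $\Theta_\varepsilon$. It provides $A(\xi)$, $v(\xi)$ and a linear map $\Lambda$ with

$$\Lambda v(\xi)=\Phi(\Xi_\varepsilon(\xi)).$$

At $\xi^*=(0,\sqrt{\rho_1})$ the map $\Xi_\varepsilon$ is a local diffeomorphism, with value $(0,y^*)$. Hence, for every small open neighbourhood $\mathcal N$ of $\xi^*$, the map $\Lambda$ sends $\bigcup_{\xi\in\mathcal N}\ker A(\xi)$ onto the union of the lines representing $\varphi(U)$, for an open neighbourhood $U$ of $a$.

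It remains to parametrize such an $\mathcal N$ by $\Omega$. Put $v^*=v(\xi^*)$. The affine function $A(\xi)[v^*]$ vanishes at $\xi^*$, and it is positive at the origin because $\Theta_\varepsilon(0)>0$. So there is an invertible matrix $B$ with $A(\xi^*+B\eta)[v^*]=\eta_{d+1}$ for all $\eta\in\mathbb R^{d+1}$. For $\delta>0$ define the pencil

$$M(\tau,\mu)=2(1+\mu)\,A\Big(\xi^*+\delta B\,\frac{(2\tau,\mu-1)}{1+\mu}\Big).$$

Since $\|(2\tau,\mu-1)\|^2=(1+\mu)^2-4h$, the fraction maps $\Omega$ onto the open unit ball. Thus $\operatorname{Ker}_\Omega M$ is the union of the kernels of $A$ over a small open ellipsoid centred at $\xi^*$.

Use the coordinates $v=\delta^{-1/2}\alpha v^*+w$ with $w\perp v^*$. As $\delta\to0$, coefficient by coefficient,

$$M[v]-(\mu-3)\alpha^2\longrightarrow(1+\mu)\big(\alpha^2+2A(\xi^*)[w]\big).$$

The form in parentheses is positive definite. By Property 4.1 the limit lies in $\operatorname{Int}\mathcal K$, so $M$ is localized for small $\delta$. ♦

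**Theorem 5.1** Let $d\ge1$ and let $Y\subseteq\mathbb R^s$ be a nonempty semialgebraic set of dimension at most $d$. On some space $\mathbb R^n$ there are quadratic forms $g_1,\dots,g_{d+2}$, a linear form $L_0$ and a linear map $L:\mathbb R^n\to\mathbb R^s$ such that $\{g\ge0\}=\{g=0\}$ and

$$Y=\{Lx:\ g(x)\ge0,\ L_0x=1\}.$$

*Proof* Take the morphisms $\varphi_i$ of Lemma 2.1. Each $X_i(\mathbb R)$ is compact, so it is covered by finitely many neighbourhoods given by Lemma 5.3. Combine all the corresponding localized pencils into one pencil $M$ by Theorem 4.2. Let $\Lambda$ be the linear map that agrees with the given map on each summand. Then $\Lambda(\operatorname{Ker}_\Omega M)$ is the union of the lines that represent the points of $\bigcup_i\varphi_i(X_i(\mathbb R))$.

Apply Theorem 4.1 to $M$. Let $L_0$ be the first component of $\Lambda\pi$, and let $L$ consist of the next $s$ components. The formula for $Y$ now follows from Lemma 2.1. ♦

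We can now state the main result.

**Theorem 5.2** Let $d\ge0$ and $m(d)=\max\{3,d+2\}$.

- i) Every semialgebraic set of dimension $d$ is the image of a problem $P$, in sufficiently many variables, with affine objectives and $m(d)$ quadratic constraints. All the constraints are binding at every feasible point.
- ii) There is a compact algebraic set of dimension $d$ that is not the image of any problem $P$ with polynomial objectives and fewer than $m(d)$ quadratic constraints.

*Proof* For i), apply Theorem 5.1 with $\max\{d,1\}$ in place of $d$, and take the hyperplane $\{L_0=1\}$ as decision space. For ii), take $\Gamma_e^{\,d}$ as in Corollary 3.1 if $d\ge1$. If $d=0$, take seven points and use Theorem 3.2. ♦

**Remark 5.1** The representations constructed here are degenerate: the constraint gradients are linearly dependent at every feasible point. For the sets $\Gamma_e^{\,d}$ with $e$ large, degeneracy is unavoidable. The first case in the proof of Theorem 3.1 shows that $f$ is locally constant wherever the gradients of the binding constraints are independent.

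## 6. The second order cone and the efficient frontier

By a cone we mean a nonempty set closed under multiplication by nonnegative numbers. In the second order conditions of [7], the cone $K_L+\bar K_Q$ is intersected with subsets of $\mathbb R^s\times\mathbb R^m_+$. Its part in this region is always a semialgebraic cone. The next theorem shows that its objective components obey no other restriction once $m$ is large enough for their dimension.

**Theorem 6.1** Let $k\ge2$ and let $K\subseteq\mathbb R^s$ be a semialgebraic cone of dimension $k$. There is a problem $P$ with $m=k+1$, whose data are quadratic forms, such that at $x_0=0$

$$(K_L+\bar K_Q)\cap(\mathbb R^s\times\mathbb R^m_+)=K\times\{0\}. \tag{6.1}$$

For every $k\ge2$ there is a closed semialgebraic cone of dimension $k$ for which (6.1) fails in every twice differentiable problem with $m\le k$.

*Proof* Apply Theorem 5.1 to the intersection $Y$ of $K$ with the unit sphere, and put $f(x)=(L_0x)Lx$. Then $f(\{g\ge0\})=\{t^2y:t\in\mathbb R,\ y\in Y\}=K$. At the origin $K_L=\{0\}$ and $\bar K_Q=F(\mathbb R^n)$. Since $g\ge0$ implies $g=0$, we obtain (6.1).

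Now let $K$ be the cone generated by $\{1\}\times\Gamma_e^{\,k-1}$, with $e=2^k+2$. The set $K_L+\bar K_Q$ is the range of the quadratic map $(w,v)\mapsto J_Fw+v^TH_Fv$ on $\mathbb R^n\times\ker J_F$. So (6.1) expresses $K$ as a polynomial image of a set defined by $m$ quadratic inequalities. Where the first objective is positive, division by it gives a regular map onto $\Gamma_e^{\,k-1}$. Corollary 3.1 yields $m\ge k+1$. ♦

**Corollary 6.1** The efficient frontier of any vector problem with semialgebraic data and $s\ge2$ objectives is also the efficient frontier of a problem with $s$ affine objectives and $s+1$ quadratic constraints.

*Proof* The empty frontier is trivial. Otherwise the frontier $Y$ is semialgebraic and contains no two comparable points. It has empty interior, so $\dim Y\le s-1$. Theorem 5.1 gives a problem with $s+1$ constraints and image $Y$, and every point of this image is maximal. ♦

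**Remark 6.1** Theorem 5.2 ii) concerns the whole image. It does not show that $s+1$ is optimal when only the frontier is prescribed, and we leave that question open.

**Example 6.1** Three quadratic inequalities and affine objectives produce exactly any finite union of points and semialgebraic arcs, whatever their degrees. In particular, every nonempty compact subset of $\mathbb R^s$ is a Hausdorff limit of such images.

The last example shows that passing to the convex hull does not remove this complexity.

**Example 6.2** Scheiderer [17] proved that every semialgebraic set of dimension at least two has a polynomial image whose closed convex hull is not a projection of a set defined by a linear matrix inequality. Let $Y$ be such an image of a closed disc. By Theorem 5.1, $Y=f(S)$ with $f$ affine and $S$ defined by four quadratic inequalities. Both the convex hull of $S$ and its closure are mapped by $f$ onto the compact convex hull of $Y$. Hence neither has a semidefinite representation of any size.
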